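# Volatility Charges, Collusion and No Trade in Continuous-Time Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon market in which strategic suppliers and consumers choose bounded quantities, a noisy price follows excess demand between a floor and a cap, and the participants share a quadratic charge on the price drift. Costs are smooth, strictly convex and random. The game has exactly one Nash equilibrium among strategies that depend on the public history. We find its limit as the price friction vanishes, with the charge fixed at any positive level, in three classes of markets. If there is no outside load and everyone may abstain, trade stops, whatever the individual costs. If there is a constant load, outside finitely many levels, it is divided like the charge, subject to capacities and regardless of costs. If suppliers with the same technology up to scale share the charge by size and face a decreasing demand, they act as one monopolist. These distortions remain when the charge is afterwards sent to zero. All three follow from one limit theorem, which assumes a regular *unanimous sharing rule* and rests on a relative entropy estimate for the nonlinear Nash system.

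## I. INTRODUCTION

Since the California crisis, violent movements of electricity prices have had two competing explanations: market power and friction. Cho and Meyn [1] showed that friction alone can produce them in an efficient market. Kizilkale and Mannor [2] asked what it costs to suppress them. They added a penalty $ru^2$ on the price drift $u$ to a regulator's objective, and found in a linear quadratic model that efficiency falls as $r$ grows. They also stated a counterpart for a game in which each agent pays for changing its own bid. Mohan, Mannor and Kizilkale [3] developed this trade-off in discrete time, again for linear quadratic models. For a single decision maker who tracks a target, the loss from a small penalty on speed is typically a positive power of the penalty [4], [5].

This literature suggests that mild regulation of volatility has a mild cost. We show that this can fail completely when the agents who pay the penalty are strategic and the price is nearly frictionless. A shared charge changes how they compete, and the change does not shrink with the charge.

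In our model the price drift is excess demand divided by a friction parameter $\varepsilon$, and agent $i$ pays a share $w_i$ of the charge $\frac r2u^2$. We assume smooth strictly convex costs, sufficient capacity, noise in the price, and a price range that contains all marginal costs. For each fixed $r>0$ and each fixed number of agents, the unique equilibrium behaves as follows when $\varepsilon\to0$.

1. *No trade.* If there is no outside load and every agent may abstain, all trade disappears. Costs and utilities may be nonlinear and may differ arbitrarily between agents.
2. *No merit order.* A constant load, outside finitely many levels, is served in proportion to the shares $w_i$, subject to capacities. Costs play no role.
3. *Monopoly.* Suppliers with the same technology up to the scales $w_i$, facing a decreasing demand, behave as a monopolist who pays the whole charge. If $r$ then tends to zero, they earn the full monopoly profit.

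In contrast, let $r=0$ and take $N$ identical suppliers, none of them indispensable. We show that each earns asymptotically at most the competitive profit of a market with $N-1$ firms. An arbitrarily small charge can therefore move a nearly frictionless market from almost competitive profits to monopoly profits.

The price dynamics are of the sticky-price type studied by Fershtman and Kamien [6]; see [7] for $N$ firms and [8] for the role of continuous time in the frictionless limit. In [6] there is no charge, and the limiting price lies below the Cournot price. Collusive Markov equilibria are known in infinite-horizon games, either among many equilibria [9], [10] or after a refinement [11]. The closest economic idea is due to Jun and Vives [12], who show in a linear quadratic duopoly that costly price adjustment softens competition. Jantschgi, Nax, Pradelski and Pycia [13] find that a volatility-minimizing rule can reduce a double auction to a posted price. Our results go further in that the equilibrium is unique, the horizon is finite, payoffs are nonlinear, and the limit is complete collusion or complete breakdown. We know of no earlier result of this kind.

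The mathematical difficulty is heterogeneity. The value functions solve a system with no comparison principle, whose Hamiltonians become discontinuous as $\varepsilon\to0$. We observe that their price derivatives satisfy a system of balance laws with a convex entropy, and that the revenue term $pq$ makes this entropy strictly dissipative. We can then use the relative entropy method of Dafermos [14] and DiPerna [15].

Sec. II describes the market, and Sec. III establishes the unique equilibrium. Sec. IV contains the limit theorem. Sec. V draws the consequences for efficiency and treats the market without a charge. Sec. VI lists what remains open. The longer proofs are in the appendices.

## II. MODEL

There are $N\ge2$ agents and a horizon $T<\infty$. The state is $x=(p,\theta)\in X=[p_-,p_+]\times\mathbb T^d$. Here $p$ is the price and $\theta$ collects exogenous shocks on a torus of dimension $d\ge0$.

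Agent $i$ chooses a net rate of sale $q_i\in I_i=[\underline q_i,\overline q_i]$, where $\underline q_i<\overline q_i$. Its profit rate is
$$\pi_i(q,x)=pq-c_i(q,\theta).$$
A consumer has $q\le0$, and $-c_i$ is its utility. There may also be a passive load $D(x)$. The state evolves by
$$
\begin{aligned}
d\theta_t&=b(\theta_t)\,dt+dW^0_t,\\
dp_t&=u_t\,dt+\sigma\,dW_t+dL^-_t-dL^+_t,\qquad
u_t=\frac1\varepsilon\Big(D(x_t)-\sum_iq_{i,t}\Big).
\end{aligned}\tag{1}
$$
The Brownian motions $W,W^0$ are independent, $\sigma>0$, and $L^\pm$ reflect the price at the floor and the cap. The parameter $\varepsilon>0$ is the *friction*.

As in [2], *volatility* is $\mathbb E\int_0^Tu_t^2dt$, and $r\ge0$ is the *volatility coefficient*. The charge is divided in fixed shares $w_i>0$ with $\sum_iw_i=1$. Agent $i$ maximizes
$$J_i=\mathbb E\int_0^T\Big[\pi_i(q_{i,t},x_t)-w_i\frac r2u_t^2\Big]dt.\tag{2}$$

**A1:** The functions $b$, $D$ and $c_i$ are smooth, and $\partial_q^2c_i>0$ on $I_i\times\mathbb T^d$.

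**A2:** We have $p_-<\partial_qc_i<p_+$ on $I_i\times\mathbb T^d$, and $\sum_i\underline q_i<D<\sum_i\overline q_i$ on $X$.

Both assumptions hold throughout. The second says that the price range contains all marginal costs and that the load can always be served.

Agents observe the history of $x$. Formally, let $\mathbb P$ be the law of (1) with $u=0$ and a given initial state $x_0$. A *strategy* of agent $i$ is any $I_i$-valued process that is progressively measurable for the augmented filtration of $x$. A profile $q$ defines a measure $\mathbb P^q$ by the Girsanov transformation that adds the bounded drift $u$, and (2) is computed under $\mathbb P^q$. Strategies that punish on the basis of past prices are allowed.

The model differs from the game in [2] in two ways. The penalty falls on the movement of the market price, as in the centralized problem of [2], and not on individual bids. The friction lies in the price, and there is no ramping constraint. By (1), the charge is also a shared penalty on the squared imbalance, with coefficient $r/(2\varepsilon^2)$.

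## III. EQUILIBRIUM ANALYSIS

Dividing (2) by $w_i$, we give agent $i$ the payoff rate $h_i-\frac r2u^2$, where $h_i=\pi_i/w_i$. Put $C_0=\max_i\sup|\partial_qh_i|$.

### A. The Stage Game

Fix $x$ and a vector $s\in\mathbb R^N$ of marginal values of the price. In the *stage game*, agent $i$ chooses $q_i\in I_i$ to maximize
$$h_i(q_i,x)+s_iu-\tfrac r2u^2,\qquad u=\Big(D(x)-\sum_jq_j\Big)\Big/\varepsilon .$$

**Lemma 3.1.** *The stage game has a unique equilibrium $q=Q(s,x)$, and $Q$ is Lipschitz. With $n_i=s_i-ru$,*
$$q_i\ \text{ maximizes }\ y\mapsto\varepsilon h_i(y,x)-n_iy\ \text{ on } I_i.\tag{3}$$
*Given $r>0$ and $M>0$, for all small $\varepsilon$ and whenever $\max_i|s_i|\le M$,*
$$\min_is_i-C_0\varepsilon\le ru\le\max_is_i+C_0\varepsilon.\tag{4}$$

*Proof:* Each payoff is concave in the agent's own action. The first-order conditions are those of (3). They are also the conditions for maximizing the strongly concave function $\sum_i(h_i-s_iq_i/\varepsilon)-\frac r2u^2$ over $\prod_iI_i$. The gradient of this function is Lipschitz in $(s,x)$, so its maximizer is unique and Lipschitz.

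If the upper bound in (4) fails, then $n_i<-C_0\varepsilon$ for every $i$, so $q_i=\overline q_i$ by (3). By A2, $u\le-\delta/\varepsilon$ for a fixed $\delta>0$. For small $\varepsilon$ this contradicts $ru>-M$. The lower bound is symmetric. ∎

### B. Existence and Uniqueness of the Equilibrium

Let $\tau=T-t$ and $\mathcal L=\frac12\sigma^2\partial_p^2+\frac12\Delta_\theta+b\cdot\nabla_\theta$. We use the following standard facts [16, Ch. IV]. Even reflection in $p$ reduces them to the periodic case.

Fix $m\in(d+3,\infty)$. For bounded measurable $\beta$ and $f$, the problem
$$\partial_\tau v=\mathcal Lv+\beta\,\partial_pv+f,\qquad \partial_pv|_{p=p_\pm}=0,\qquad v|_{\tau=0}=0\tag{5}$$
has a unique solution in the parabolic Sobolev space $W^{1,2}_m$. Its norm is at most $C\|f\|_\infty$, where $C$ depends on $\beta$ only through $\|\beta\|_\infty$. On bounded subsets of $W^{1,2}_m$, both $v$ and $\nabla v$ are uniformly Hölder continuous. If $\beta$ and $f$ are Hölder, then $v$ is classical. If $\partial_p(\beta\partial_pv+f)\in L^m$, then $\partial_pv\in W^{1,2}_m$ and it solves the differentiated equation.

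The Nash system, with the initial and boundary conditions of (5), is
$$\partial_\tau v_i=\mathcal Lv_i+us_i-\tfrac r2u^2+h_i(q_i,x),\qquad s_i=\partial_pv_i,\quad q=Q(s,x).\tag{6}$$

**Theorem 3.2.** *For every $\varepsilon>0$ and $r\ge0$, system (6) has a classical solution with $s_i\in W^{1,2}_m$. From every initial time and state, the feedback $q^\varepsilon=Q(s,x)$ is a Nash equilibrium, with payoffs $w_iv_i$. Up to null sets, there is no other Nash equilibrium.*

*Proof:* See Appendix I, which follows the backward equation method of [17]. ∎

We write $u^\varepsilon$ for the equilibrium drift, and $\mathbb P^\varepsilon$, $\mathbb E^\varepsilon$ and $J_i^\varepsilon$ for the equilibrium law, expectation and payoffs.

## IV. THE FRICTIONLESS LIMIT

When $\varepsilon$ is small, (3) sends to capacity any agent who values a higher price less than the others do. That agent's larger sales then raise its interest in a high price. This suggests that quantities settle where all unconstrained agents agree about the price.

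### A. Unanimous Sharing Rules

**Definition 4.1.** Let $q^*:X\to\prod_iI_i$ be of class $C^2$, with $\sum_iq_i^*=D$. Put
$$\pi_i^*(x)=\pi_i(q_i^*(x),x),\qquad h_i^*=\pi_i^*/w_i,\qquad g_i=\partial_ph_i^*.$$
Call agent $i$ *interior* if $\underline q_i<q_i^*<\overline q_i$ on $X$. The map $q^*$ is a *unanimous sharing rule* if:

- **(U1)** For some function $g$ on $X$, $(y-q_i^*)(g_i-g)\ge0$ for all $i$ and all $y\in I_i$.
- **(U2)** $\partial_q^2c_i(y,\theta)\,\partial_pq_i^*(p,\theta)<1$ for all $i$, $y\in I_i$ and $(p,\theta)\in X$.
- **(U3)** Every agent is interior or has constant $q_i^*$. Either some agent is interior, or $g_i\equiv g$ for all $i$.

By (U1), all interior agents rank prices in the same way. This recalls the cost share equilibria of Mas-Colell and Silvestre [18]. Condition (U2) is automatic if no $q_i^*$ increases with the price.

**Proposition 4.1.** *A unanimous sharing rule exists in each of the following cases.*

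*(a) Closed markets: $D=0$ and $0\in I_i$ for all $i$. Here $q^*=0$.*

*(b) Constant load: $D$ is a constant which is not a sum of endpoints, one from each $I_i$. Here $q_i^*$ is the point of $I_i$ nearest to $w_i\gamma$, where $\gamma$ is chosen so that $\sum_iq_i^*=D$.*

*(c) Random inelastic load: $D=D(\theta)$ and $\underline q_i<w_iD<\overline q_i$ for all $i$. Here $q_i^*=w_iD$.*

*(d) Common technology: $c_i(q,\theta)=w_ic(q/w_i,\theta)$, $I_i=w_iI$ and $\partial_pD\le0$. Here $q_i^*=w_iD$.*

*(e) Perturbations: the data $(c_i,D,w_i)$ are sufficiently close in $C^K$ to those of a market that has a smooth unanimous sharing rule with all agents interior. The integer $K$ depends only on $d$.*

*Proof:* In (a)–(c), $q^*$ does not depend on $p$, so (U2) holds and $g_i=q_i^*/w_i$. Take $g=0$, $g=\gamma$ and $g=D$ respectively. In (b), $\gamma$ exists by A2 and continuity, (U1) is the inequality that characterizes the nearest point, and the condition on $D$ forces some agent to be interior. In (d), $h_i^*=pD-c(D,\theta)$ for every $i$, all agents are interior by A2, and $\partial_pq_i^*\le0$. Part (e) is proved in Appendix IV. ∎

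Cases (a)–(c) put no restriction on costs beyond A1 and A2. Case (e), applied to (c) and (d), covers arbitrary costs with slightly elastic demand, and decreasing demand with slightly different technologies.

### B. The Limit Theorem

Define the *cartel* as $\mathcal C=\{i:g_i\equiv g\}$. It contains every interior agent and is nonempty by (U3). In cases (a), (c), (d) and (e) it contains everyone. Put
$$\Phi=\sum_{i\in\mathcal C}\pi_i^*\Big/\sum_{i\in\mathcal C}w_i .$$
Then $\partial_p\Phi=g$, and $h_i^*-\Phi$ depends only on $\theta$ for $i\in\mathcal C$. When the cartel contains everyone, $\Phi$ is total profit.

For $r>0$, the *cartel problem* is to maximize $\mathbb E\int_0^T[\Phi(x_t)-\frac r2u_t^2]dt$ over bounded progressively measurable price drifts. Its HJB equation, with the side conditions of (5), is
$$\partial_\tau V=\mathcal LV+\frac{(\partial_pV)^2}{2r}+\Phi.\tag{7}$$

To solve (7), replace $z^2/(2r)$ by a smooth bounded function $H(z)$ that agrees with it for $|z|\le T\|g\|_\infty$. Schauder's fixed point theorem and (5) give a solution. Its derivative $z=\partial_pV$ satisfies $\partial_\tau z=\mathcal Lz+H'(z)\partial_pz+g$ with zero initial and boundary values. The maximum principle gives $|z|\le T\|g\|_\infty$, so $V$ solves (7).

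The solution is unique in $W^{1,2}_m$, since the difference of two solutions solves (5) with $f=0$. By Itô's formula, $V$ is the value of the cartel problem and $u^0=\partial_pV/r$ is an optimal feedback. Let $\mathbb P^0$ be the law of $x$ under $u^0$.

**Theorem 4.2.** *Assume A1 and A2, and let $q^*$ be a unanimous sharing rule. Fix any $r>0$. As $\varepsilon\to0$, the unique equilibrium has the following properties.*

*(i) For a constant $C$ independent of $\varepsilon$,*
$$\int_0^T\!\!\int_X(p-p_-)(p_+-p)\,|q^\varepsilon-q^*|^2\,dx\,d\tau\le C\varepsilon .$$

*(ii) $\mathbb P^\varepsilon\to\mathbb P^0$ in total variation, and*
$$\mathbb E^\varepsilon\int_0^T\Big(|q_t^\varepsilon-q^*(x_t)|^2+|u_t^\varepsilon-u^0(T-t,x_t)|^2\Big)dt\to0 .$$

*(iii) For every $i$, $\;J_i^\varepsilon\to\mathbb E^0\int_0^T\big[\pi_i^*(x_t)-w_i\frac r2(u_t^0)^2\big]dt$.*

*Proof:* See Appendix III. ∎

Thus the price is steered as the cartel would steer it, and output is divided by $q^*$. The rule $q^*$ does not depend on $r$, $\sigma$ or $T$. By (i), a market has at most one such rule.

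The main step is the following estimate.

**Lemma 4.3.** *Under the hypotheses of Theorem 4.2, let $M>0$. There are $\varepsilon_0,C>0$ and a concave function $\varphi(p)$, positive on $(p_-,p_+)$, with the following property. If $\varepsilon\le\varepsilon_0$, $\tau_1\le T$, and $\max_i|s_i|\le M$ on $[0,\tau_1]\times X$, then*
$$\int_0^{\tau_1}\!\!\int_X\varphi\,|q^\varepsilon-q^*|^2\le C\varepsilon,\qquad
\sup_{\tau\le\tau_1}\int_X\varphi\,|s_j-ru^\varepsilon|\le C\varepsilon\quad\text{for every interior } j.$$

*Proof:* See Appendix II. ∎

## V. EFFICIENCY–VOLATILITY TRADE-OFF

### A. Arbitrarily Small Charges

When $r$ is small, the charges actually paid are negligible, and the price is nearly the one that every cartel member prefers under $q^*$.

**Proposition 5.1.** *If a unanimous sharing rule exists, then*
$$\lim_{r\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \mathbb E^\varepsilon\int_0^T\Big[\max_p\Phi(p,\theta_t)-\Phi(x_t)+\frac r2(u_t^\varepsilon)^2\Big]dt=0 .$$

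*Proof:* By Theorem 4.2, the inner limit is $\mathbb E\int_0^T\max_p\Phi\,dt-V(T,x_0)\ge0$. It suffices to find, for each $\delta>0$, a bounded drift independent of $r$ under which $\mathbb E\int_0^T(\max_p\Phi-\Phi)\,dt\le\delta$.

Let $\hat p(\theta)$ be a measurable maximizer of $\Phi(\cdot,\theta)$. Take a time grid $(t_j)$, and use $u_t=-\kappa(p_t-\hat p(\theta_{t_j}))$ on $[t_j,t_{j+1})$. Reflection cannot increase the distance to the target, so Itô's formula gives
$$\mathbb E\,|p_t-\hat p(\theta_{t_j})|^2\le(p_+-p_-)^2e^{-2\kappa(t-t_j)}+\frac{\sigma^2}{2\kappa}.$$
Both $\Phi$ and $\max_p\Phi$ are Lipschitz. Choose first a fine grid and then a large $\kappa$. ∎

Theorem 4.2 and Propositions 4.1 and 5.1 give three consequences.

**Corollary 1 (no trade).** *In case (a), for every $r>0$,*
$$\mathbb E^\varepsilon\int_0^T|q_t^\varepsilon|^2dt\to0,\qquad \mathbb E^\varepsilon\int_0^T(u_t^\varepsilon)^2dt\to0 .$$
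*In particular, the gains from trade $\mathbb E^\varepsilon\int_0^T\sum_i[c_i(0,\theta_t)-c_i(q^\varepsilon_{i,t},\theta_t)]\,dt$ tend to zero.*

Here $\Phi$ does not depend on $p$, so $u^0=0$.

**Corollary 2 (no merit order).** *In cases (b) and (c), for every $r>0$, the limiting dispatch does not depend on the costs. If also $D>0$ and $0\in I_i$ for all $i$, then*
$$\lim_{r\downarrow0}\lim_{\varepsilon\downarrow0}\mathbb E^\varepsilon\int_0^T(p_+-p_t)\,dt=0 .$$

Under the additional conditions, $\partial_p\Phi=g$ is bounded below by a positive constant.

The losses in Corollaries 1 and 2 are entirely strategic. A planner can choose the least-cost dispatch with $\sum_iq_i=D$. Then $u=0$, and no charge is paid at any $r$.

**Corollary 3 (monopoly).** *In case (d), $\sum_iJ_i^\varepsilon\to V(T,x_0)$ for every $r>0$, and*
$$\lim_{r\downarrow0}\lim_{\varepsilon\downarrow0}\sum_iJ_i^\varepsilon=\mathbb E\int_0^T\max_p\big[pD(p,\theta_t)-c(D(p,\theta_t),\theta_t)\big]dt .$$

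By convexity, $c$ is the cost function of the merged firm. The right side is therefore the monopoly profit.

### B. The Market Without a Charge

We now check that the charge, and not the frictionless limit alone, causes the collusion. Take identical suppliers with cost $c_1$, interval $[\underline q,\overline q]$ and $w_i=1/N$. Let
$$\Psi(a,\theta)=\max_{\underline q\le y\le\overline q}\,[ay-c_1(y,\theta)]$$
be the profit of a price taker at price $a$, and let $S(a,\theta)$ be the maximizer.

**Theorem 5.2.** *For these suppliers let $r=0$, and assume $\partial_pD\le0$ and $(N-1)\underline q<D<(N-1)\overline q$. Let $a(\theta)$ be the competitive price with $N-1$ firms, defined by $(N-1)S(a,\theta)=D(a,\theta)$. Then there is $C$ such that, for all $\varepsilon>0$,*
$$J_i^\varepsilon\le\mathbb E\int_0^T\Psi(a(\theta_t),\theta_t)\,dt+C\varepsilon .$$

*Proof:* The function $(N-1)S-D$ is nondecreasing in the price, negative at $p_-$ and positive at $p_+$. At a root, $S$ lies strictly between its bounds, so the derivative is positive. Hence $a(\theta)\in(p_-,p_+)$ is unique and smooth.

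By uniqueness of the equilibrium, all suppliers have the same value $J=v_i/N$. By (3), each sells $S(p-z,\theta)$, where $z=\partial_pJ/\varepsilon$. Suppressing $\theta$, system (6) becomes
$$\partial_\tau J=\mathcal LJ+H(\partial_pJ/\varepsilon,p),\qquad H(z,p)=\Psi(p-z)+z\,[D(p)-(N-1)S(p-z)].$$
Since demand is nonincreasing,
$$H(p-a,p)=\Psi(a)+(p-a)\,[D(p)-D(a)]\le\Psi(a).$$

Let $R(\tau,\theta)$ solve $\partial_\tau R=\mathcal LR+\Psi(a)$ with $R(0,\cdot)=0$. For large $C$, the function
$$\bar J=R+\tfrac\varepsilon2(p-a)^2+C\varepsilon\tau$$
is a strict supersolution. It is nonnegative at $\tau=0$ and has positive outward derivative at $p_\pm$. Thus $J-\bar J$ cannot have a positive maximum, and $J\le\bar J$. ∎

### C. An Example

Take ten suppliers with cost $q^2/2$ on $[0,2]$, demand $D=10(1-p/4)$, and prices in $[-1,3]$. The competitive price is $4/5$ and the monopoly price is $20/9$. Profits per supplier and per unit of time are as follows.

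| Regime | Profit |
|---|---|
| Perfect competition | $0.32$ |
| Equilibrium with $r=0$, as $\varepsilon\to0$ | at most $200/529\approx0.38$ |
| Equilibrium as $\varepsilon\to0$ and then $r\downarrow0$ | $8/9\approx0.89$ |
| Monopoly | $8/9$ |

## VI. CONCLUSION

In the markets of Proposition 4.1, a shared volatility charge aligns the interests of the unconstrained agents in the price once friction is small. Depending on who trades, the outcome is monopoly, a dispatch that ignores costs, or no trade. A planner's efficiency–volatility curve can therefore greatly understate the cost of regulating a strategic market.

The results have limits. We send $\varepsilon$ to zero with $r$, $N$, $\sigma$ and $T$ fixed, and we claim no uniformity in these parameters. We do not identify the limit in markets without a unanimous sharing rule. The comparison with $r=0$ is proved only for identical suppliers. Individual ramping constraints would add one state variable per agent, and our entropy estimate does not cover them.

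## APPENDIX I: PROOF OF THEOREM 3.2

*Solution of (6).* Given a continuous $s$, compute $q=Q(s,x)$ and $u$. Solve (5) with $\beta=u$ and $f=h_i(q_i,x)-\frac r2u^2$, and map $s$ to $(\partial_pv_i)_i$. For fixed $\varepsilon$, the coefficients are bounded independently of $s$. The map is therefore continuous in the supremum norm and has relatively compact range, so it has a fixed point.

At the fixed point $s$ is Hölder, so $v$ is classical. The expression $us_i-\frac r2u^2+h_i$ is a locally Lipschitz function of $(s,x)$, so its $p$-derivative is in $L^m$. Hence $s_i\in W^{1,2}_m$.

*Characterization of equilibria.* For any profile $q$, put
$$f_i(q)=h_i(q_i,x)-\tfrac r2u^2,\qquad Y_{i,t}=\mathbb E^q\Big[\int_t^Tf_i(q)\,dt'\,\Big|\,\mathcal F_t\Big].$$
Let $(W^q,W^0)$ be the Brownian motion that drives (1) under $\mathbb P^q$. It has the martingale representation property, so
$$dY_i=-f_i(q)\,dt+\sigma Z_i\,dW^q+Z_i^0\cdot dW^0 .$$
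Let $q'$ be a unilateral deviation of agent $i$, with drift $u'$. Changing the measure gives
$$\frac{J_i(q')-J_i(q)}{w_i}=\mathbb E^{q'}\int_0^T\big[f_i(q')+Z_iu'-f_i(q)-Z_iu\big]dt.\tag{8}$$
The stochastic integrals have mean zero, because their quadratic variations and the density $d\mathbb P^{q'}/d\mathbb P^q$ have all moments.

All the measures are equivalent, and $q_i'$ may be chosen as the pointwise maximizer of the integrand in (8). Thus $q$ is a Nash equilibrium if and only if $q=Q(Z,x)$ almost everywhere. For the feedback $q^\varepsilon$, Itô's formula and the Neumann condition give $Y_i=v_i$ and $Z_i=s_i$. So $q^\varepsilon$ is an equilibrium.

*Uniqueness.* Let $q$ be any equilibrium, and put $\delta Y_{i,t}=Y_{i,t}-v_i(T-t,x_t)$. Under $\mathbb P^q$, the drift of $\delta Y_i$ is
$$f_i(q^\varepsilon)-f_i(q)+(u^\varepsilon-u)s_i .$$
Since $s$ is bounded and $Q$ is Lipschitz, its absolute value is at most $C|Z-s|$. The process $\delta Y$ is bounded and vanishes at $T$. Itô's formula gives
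$$\mathbb E^q|\delta Y_t|^2+\sigma^2\,\mathbb E^q\!\int_t^T|Z-s|^2\le C\,\mathbb E^q\!\int_t^T|\delta Y|\,|Z-s| .$$
Young's and Gronwall's inequalities yield $\delta Y=0$ and $Z=s$. Hence $q=q^\varepsilon$. The same argument applies from every initial time and state. ∎

## APPENDIX II: PROOF OF LEMMA 4.3

We drop the superscript $\varepsilon$ and work on $[0,\tau_1]\times X$. Integrals are over $X$. By (4), $u$ is bounded uniformly for small $\varepsilon$. The functions $q$, $u$ and $n$ are Lipschitz functions of $(s,x)$, so they have first derivatives in $L^m$. All pointwise identities below hold almost everywhere.

Write $\mathcal L=\frac12\nabla\cdot\Gamma\nabla+b\cdot\nabla$, where $\Gamma=\operatorname{diag}(\sigma^2,1,\dots,1)$ and $b$ has no $p$-component.

**Step 1: the entropy.** Let $e_i=q_i-q_i^*$, so that
$$\sum_ie_i=-\varepsilon u.\tag{9}$$
Define
$$\eta_i=\max_{y\in I_i}\big\{-(y-q_i^*)\,n_i+\varepsilon\,[h_i(y,x)-h_i^*]\big\},\qquad \eta=\sum_i\eta_i+\frac{\varepsilon r}2u^2 .$$
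By (3), the maximizer is $q_i$. The choice $y=q_i^*$ shows that $\eta_i\ge0$. For an interior agent, the choice $y=q_i^*-\delta\operatorname{sgn}n_i$, with a small fixed $\delta>0$, gives
$$|n_i|\le C(\eta+\varepsilon).\tag{10}$$
For every other agent, $\nabla q_i^*=0$ by (U3).

At $\tau=0$ and at $p=p_\pm$ we have $s=0$. There (4) gives $ru=O(\varepsilon)$, and hence
$$\eta\le C\varepsilon\quad\text{at }\tau=0\text{ and at }p=p_\pm.\tag{11}$$

The maximizer is unique, so the envelope theorem applies. For any first derivative $\partial$,
$$\partial\eta_i=-e_i\,\partial n_i+n_i\,\partial q_i^*+\varepsilon\,[(\partial h_i)(q_i,x)-\partial h_i^*],$$
where $(\partial h_i)$ is taken at fixed quantity. Sum over $i$ and use $n_i=s_i-ru$. By (9), the terms in $\partial u$ cancel against the derivative of $\varepsilon ru^2/2$. With (10), this gives
$$\partial_\tau\eta=-\sum_ie_i\,\partial_\tau s_i,\qquad \nabla\eta=-\sum_ie_i\nabla s_i+\rho,\qquad|\rho|\le C(\eta+\varepsilon).\tag{12}$$
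Let $\rho_p$ denote the $p$-component of $\rho$.

**Step 2: the weight.** Let $\bar p$ and $\ell$ be the midpoint and half-length of $[p_-,p_+]$. For $\lambda\ge1$, to be chosen below, put
$$\varphi(p)=1-\frac{\cosh\lambda(p-\bar p)}{\cosh\lambda\ell}.$$
Then $\varphi(p_\pm)=0$ and $\varphi''\le-\lambda|\varphi'|$. On compact subintervals of $(p_-,p_+)$, $|\varphi'|/\varphi\to0$ uniformly as $\lambda\to\infty$.

Constants $C$ are independent of $\lambda$, $\varepsilon$ and $\tau_1$. Constants $C_\lambda$ may depend on $\lambda$.

Differentiating (6) gives
$$\partial_\tau s_i=\tfrac12\nabla\cdot\Gamma\nabla s_i+b\cdot\nabla s_i+\partial_p\big(us_i-\tfrac r2u^2\big)+\partial_p\big[h_i(q_i,x)\big].$$
By (12), $\frac d{d\tau}\int\varphi\eta=T_1+T_2+T_3+T_4$. Here $T_k$ is obtained by multiplying the $k$th term on the right by $-\varphi e_i$, summing over $i$ and integrating.

**Step 3: diffusion.** Integration by parts and (12) give
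$$T_1=\frac{\sigma^2}2\int\varphi'(\rho_p-\partial_p\eta)+\frac12\int\varphi\sum_i\nabla e_i\cdot\Gamma\nabla s_i .$$
Integrate the first term by parts again and use (11). It is at most
$$\frac{\sigma^2}2\int\varphi''\eta+C\int|\varphi'|\eta+C_\lambda\varepsilon .$$
For the second term, (9) gives
$$\sum_i\nabla e_i\cdot\Gamma\nabla s_i=\sum_i\nabla q_i\cdot\Gamma\nabla n_i-\sum_i\nabla q_i^*\cdot\Gamma\nabla n_i-\varepsilon r\,\nabla u\cdot\Gamma\nabla u .$$
Where $q_i$ equals an endpoint of $I_i$, we have $\nabla q_i=0$. Elsewhere $n_i=\varepsilon\,\partial_qh_i(q_i,x)$, and strong concavity of $h_i$ gives
$$\nabla q_i\cdot\Gamma\nabla n_i=\varepsilon\big[\partial_q^2h_i\;\nabla q_i\cdot\Gamma\nabla q_i+\nabla q_i\cdot\Gamma\,(\nabla_x\partial_qh_i)\big]\le C\varepsilon .$$
The middle sum involves only interior agents. By (10),
$$-\int\varphi\,\nabla q_i^*\cdot\Gamma\nabla n_i=\int n_i\,\nabla\cdot(\varphi\,\Gamma\nabla q_i^*)\le C\int(\varphi+|\varphi'|)(\eta+\varepsilon).$$
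Altogether,
$$T_1\le\frac{\sigma^2}2\int\varphi''\eta+C\int(\varphi+|\varphi'|)\eta-\frac{\varepsilon r\sigma^2}2\int\varphi|\partial_pu|^2+C_\lambda\varepsilon.\tag{13}$$

**Step 4: transport.** Since $b\cdot\nabla\varphi=0$,
$$T_2=\int\varphi\,b\cdot(\nabla\eta-\rho)\le C\int\varphi\eta+C\varepsilon.\tag{14}$$

Next, $\partial_p(us_i-\frac r2u^2)=u\,\partial_ps_i+n_i\,\partial_pu$. Also $-\sum_ie_in_i=\eta-\varepsilon G$, where
$$G=\sum_i[h_i(q_i,x)-h_i^*]+\tfrac r2u^2$$
is bounded. Hence, by (12),
$$-\sum_ie_i\,\partial_p\big(us_i-\tfrac r2u^2\big)=\partial_p(u\eta)-u\rho_p-\varepsilon G\,\partial_pu .$$
Integration by parts and Young's inequality yield
$$T_3\le C\int(\varphi+|\varphi'|)\eta+\frac{\varepsilon r\sigma^2}2\int\varphi|\partial_pu|^2+C\varepsilon.\tag{15}$$

**Step 5: dissipation.** Write
$$h_i(q_i,x)=h_i^*+\int_0^{e_i}\partial_qh_i(q_i^*+y,x)\,dy .$$
At fixed $y$, the total $p$-derivative of the integrand is
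$$\mu_i(y,x)=\frac{1-\partial_q^2c_i(q_i^*+y,\theta)\,\partial_pq_i^*}{w_i}.$$
By (U2) and compactness, $\mu_i\ge\mu$ for a constant $\mu>0$. Define the flux
$$F_i=\int_0^{e_i}y\,\partial_qh_i(q_i^*+y,x)\,dy .$$
Differentiation gives
$$e_i\,\partial_p\big[h_i(q_i,x)\big]=e_ig_i+\partial_pF_i+\int_0^{e_i}(e_i-y)\,\mu_i(y,x)\,dy .$$
The last integral is at least $\mu e_i^2/2$, for either sign of $e_i$. By (U1) and (9), $\sum_ie_ig_i\ge g\sum_ie_i=-\varepsilon ug$. Therefore
$$T_4\le\int\varphi'\sum_iF_i-\frac\mu2\int\varphi|e|^2+C\varepsilon .$$

By A2, some interval $[a_-,a_+]\subset(p_-,p_+)$ contains $\bar p$ and all marginal costs. For $p>a_+$ we have $F_i\ge0$ and $\varphi'\le0$. For $p<a_-$ both signs are reversed. So $\varphi'F_i\le0$ outside $[a_-,a_+]$.

On $[a_-,a_+]$ we have $|F_i|\le C_0e_i^2/2$, and $|\varphi'|\le\mu\varphi/(2C_0)$ when $\lambda$ is large. Thus
$$T_4\le-\frac\mu4\int\varphi|e|^2+C\varepsilon.\tag{16}$$

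**Step 6: conclusion.** Adding (13)–(16) gives
$$\frac d{d\tau}\int\varphi\eta+\frac\mu4\int\varphi|e|^2\le\int\Big(\frac{\sigma^2}2\varphi''+C|\varphi'|\Big)\eta+C\int\varphi\eta+C_\lambda\varepsilon .$$
Fix $\lambda\ge2C/\sigma^2$ large enough for (16). Then the first integral on the right is nonpositive. By (11) and Gronwall's inequality,
$$\sup_{\tau\le\tau_1}\int\varphi\eta+\int_0^{\tau_1}\!\!\int\varphi|e|^2\le C_\lambda\varepsilon .$$
Together with (10), this proves the lemma. ∎

## APPENDIX III: PROOF OF THEOREM 4.2

We first show that the gradient bound assumed in Lemma 4.3 holds up to time $T$.

Let $v_i^0$ solve (5) with $\beta=u^0$ and $f=h_i^*-\frac r2(u^0)^2$. Put $M=1+\max_i\|\partial_pv_i^0\|_\infty$. Let $\tau_\varepsilon$ be the largest $\tau\le T$ such that $\max_i|s_i^\varepsilon|\le M$ on $[0,\tau]\times X$. If $\tau_\varepsilon<T$, continuity implies that the value $M$ is attained at time $\tau_\varepsilon$.

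**Compactness.** By (4), the functions $u^\varepsilon$ and
$$f_i^\varepsilon=u^\varepsilon s_i^\varepsilon-\tfrac r2(u^\varepsilon)^2+h_i(q_i^\varepsilon,x)$$
are bounded on $[0,\tau_\varepsilon]\times X$, uniformly for small $\varepsilon$. Let $\tilde v_i^\varepsilon$ solve (5) with $\beta=0$ and $f=f_i^\varepsilon\mathbf 1_{\tau\le\tau_\varepsilon}$. These functions are bounded in $W^{1,2}_m$ and agree with $v_i^\varepsilon$ up to time $\tau_\varepsilon$.

Every sequence $\varepsilon\to0$ therefore has a subsequence along which:

- $\tau_\varepsilon\to\tau_0$;
- $\tilde v^\varepsilon\to v$ weakly in $W^{1,2}_m$, and uniformly together with the spatial gradient;
- $u^\varepsilon\mathbf 1_{\tau\le\tau_\varepsilon}\to\bar u$ weakly-$*$ in $L^\infty$.

By Lemma 4.3, $q^\varepsilon\to q^*$ in measure on $(0,\tau_0)\times X$.

**Identification of the limit.** We claim that, for some $j\in\mathcal C$,
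$$ru^\varepsilon\to\partial_pv_j\quad\text{in measure on }(0,\tau_0)\times X.\tag{17}$$
If some agent $j$ is interior, this follows from the second estimate of Lemma 4.3.

Otherwise every agent belongs to $\mathcal C$, by (U3). Subtract two equations of (6). The terms $\frac r2(u^\varepsilon)^2$ cancel, and in the limit
$$\partial_\tau(v_i-v_j)=\mathcal L(v_i-v_j)+\bar u\,\partial_p(v_i-v_j)+h_i^*-h_j^* .$$
The source depends only on $\theta$, so this problem has a solution independent of $p$. Uniqueness in (5) gives $\partial_pv_i=\partial_pv_j$ for all $i,j$. Now (4) implies (17).

By (17), $v_j$ solves (7) with $h_j^*$ in place of $\Phi$. The difference $h_j^*-\Phi$ depends only on $\theta$, so uniqueness gives $\partial_pv_j=\partial_pV$. Thus $u^\varepsilon\to u^0$ in measure. Passing to the limit in each equation of (6) yields $v_i=v_i^0$ on $[0,\tau_0]\times X$. This also holds trivially if $\tau_0=0$.

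It follows that
$$\limsup_{\varepsilon\to0}\ \max_i\|s_i^\varepsilon(\tau_\varepsilon,\cdot)\|_\infty\le M-1$$
along the subsequence, so $\tau_\varepsilon=T$ eventually. The original sequence was arbitrary. Hence $\tau_\varepsilon=T$ for all small $\varepsilon$, $v^\varepsilon\to v^0$ uniformly, and $u^\varepsilon\to u^0$ boundedly in measure.

**The three assertions.** Lemma 4.3 with $\tau_1=T$ gives (i), since concavity implies that $\varphi$ dominates a positive multiple of $(p-p_-)(p_+-p)$. Assertion (iii) follows from $J_i^\varepsilon=w_iv_i^\varepsilon(T,x_0)$ and the Feynman–Kac formula for $v_i^0$.

For (ii), the function $\Delta^\varepsilon=|q^\varepsilon-q^*|^2+|u^\varepsilon-u^0|^2$ is uniformly bounded and tends to zero in measure. Under $\mathbb P$, the state $x_t$ has a density for every $t>0$. Therefore
$$\mathbb E^{\mathbb P}\int_0^T\Delta^\varepsilon(T-t,x_t)^2\,dt\to0 .$$
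The densities $d\mathbb P^\varepsilon/d\mathbb P$ are bounded in $L^2(\mathbb P)$, because $u^\varepsilon$ is uniformly bounded. The Cauchy–Schwarz inequality gives $\mathbb E^\varepsilon\int_0^T\Delta^\varepsilon dt\to0$.

Finally, the relative entropy of $\mathbb P^\varepsilon$ with respect to $\mathbb P^0$ equals $\mathbb E^\varepsilon\int_0^T|u^\varepsilon-u^0|^2dt/(2\sigma^2)$, which tends to zero. Pinsker's inequality completes the proof. ∎

## APPENDIX IV: PROOF OF PROPOSITION 4.1(e)

We combine an energy estimate for positive symmetric systems, in the manner of Moser [19], with a Galerkin argument as in Kato [20].

Let $q^{\rm old}$ and $D^{\rm old}$ belong to the unperturbed market. All other symbols refer to the perturbed one, which still satisfies A1 and A2. Put
$$\hat q_i=q_i^{\rm old}+\frac{D-D^{\rm old}}N,\qquad \mathcal A_i(e)=\partial_p\big[h_i(\hat q_i+e_i,x)\big].$$
Fix an integer $k>(d+1)/2+2$, and take $K=k+4$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors with zero sum, and let $\mathcal H=\Pi H^k(X;\mathbb R^N)\subset C^2$.

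It suffices to find a small $e\in\mathcal H$ with $\Pi\mathcal A(e)=0$. Then all the $g_i$ coincide for $q^*=\hat q+e$, while (U2) and interiority persist. The residual $\zeta=\|\Pi\mathcal A(0)\|_{H^k}$ tends to zero with the perturbation.

**Coercivity.** Put $m_i(x)=\partial_qh_i(\hat q_i(x),x)$. By (U2), $\partial_pm_i\ge\mu>0$ for all small perturbations. For multi-indices, write $\beta\prec\alpha$ if $|\beta|<|\alpha|$, or if $|\beta|=|\alpha|$ and $\beta_p>\alpha_p$.

Let $e\in\mathcal H$ be smooth and small, and let $|\alpha|\le k$. The Leibniz and chain rules give
$$
\begin{aligned}
\partial^\alpha\mathcal A_i(e)={}&\partial_qh_i(\hat q_i+e_i,x)\,\partial_p\partial^\alpha e_i+(1+\alpha_p)(\partial_pm_i)\,\partial^\alpha e_i\\
&+\sum_{\beta\prec\alpha}O(1)\,\partial^\beta e_i+\partial^\alpha\mathcal A_i(0)+R_{i,\alpha}.
\end{aligned}
$$
The remainder is at least quadratic in $e$. It contains no derivative of order above $k$, and at most $k+1$ derivatives in total. The product estimates in the algebra $H^{k-1}$ give $\|R_{i,\alpha}\|_{L^2}\le C\|e\|_{H^k}^2$.

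Multiply by $\partial^\alpha e_i$, sum over $i$, and integrate the first term by parts. The boundary contribution is nonnegative, because A2 gives $\partial_qh_i>0$ at $p_+$ and $\partial_qh_i<0$ at $p_-$. The resulting coefficient of $(\partial^\alpha e_i)^2$ is $(\frac12+\alpha_p)\partial_pm_i+O(\|e\|_{H^k})$. Young's inequality yields
$$\int\partial^\alpha\Pi\mathcal A(e)\cdot\partial^\alpha e\ge\frac\mu4\|\partial^\alpha e\|_{L^2}^2-C\sum_{\beta\prec\alpha}\|\partial^\beta e\|_{L^2}^2-\zeta\|e\|_{H^k}-C\|e\|_{H^k}^3 .$$

Starting from the maximal multi-indices, choose weights $\omega_\alpha>0$ with $C\sum_{\alpha\succ\beta}\omega_\alpha\le\mu\omega_\beta/8$ for every $\beta$. Give $\mathcal H$ the equivalent inner product $\langle e,e'\rangle=\sum_\alpha\omega_\alpha\int\partial^\alpha e\cdot\partial^\alpha e'$. Then
$$\langle\Pi\mathcal A(e),e\rangle\ge\frac\mu8\|e\|^2-C\zeta\|e\|-C\|e\|^3 .$$
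This is positive on the sphere $\|e\|=\delta$ if we choose first $\delta$ and then the perturbation small enough.

**Existence.** The compact embedding of $\mathcal H$ in $L^2$ gives an orthogonal basis $(\psi_j)$ and numbers $\lambda_j>0$ with $\langle f,\psi_j\rangle=\lambda_j(f,\psi_j)_{L^2}$ for all $f\in\mathcal H$. Each $\psi_j$ is smooth: it has finitely many Fourier modes in $\theta$, and each mode solves an ordinary differential equation in $p$ with constant coefficients.

By Brouwer's theorem, the span of $\psi_1,\dots,\psi_J$ contains a point $e^J$ with $\|e^J\|\le\delta$ and $\langle\Pi\mathcal A(e^J),\psi_j\rangle=0$ for $j\le J$. The same orthogonality then holds in $L^2$. A subsequence converges weakly in $\mathcal H$ and strongly in $C^1$. Its limit $e$ satisfies $\|e\|\le\delta$ and $\Pi\mathcal A(e)=0$. ∎
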